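\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem*{remark}{Remark}

\newcommand{\hg}{\hat{\gamma}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}

\begin{document}

\title{\bf A Short Coupling Proof for Perturbation-based Inference on the Extreme Value Index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang, Wang and Li (2025) calibrate confidence intervals for the extreme value index by perturbing the largest observations with Laplace noise. Their main results are a Gaussian expansion of the perturbed tail quantile process and the consistency of the perturbed pivotal statistic. We derive both from one inequality. After normalization, the perturbed log-exceedances are uniformly within $o_p(b)$ of an exact exponential sample that is independent of the data, where $b$ is the rate of the noise. Consistency then follows from the central limit theorem for a sample mean. The expansion holds on the whole unit interval, with a smaller remainder and a weaker restriction on $b$. We also show by example that the second-order condition in the original statement must be read in its heavy-tailed form.
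\end{abstract}

\section{Introduction}

For a heavy-tailed distribution, the extreme value index (EVI) $\gamma>0$ measures how slowly the tail decays, and estimates of high quantiles are extrapolated from it. The standard estimator, due to Hill (1975), uses only the $k$ largest observations. Since $k$ is often small, confidence intervals for $\gamma$ need careful calibration.

Several calibrations are available. Cheng and Peng (2001) studied the normal approximation, and Lu and Peng (2002) studied likelihood methods. For the bootstrap, de Haan and Zhou (2024) obtained consistency by first expanding the tail quantile process of the resampled data. In data privacy, Shen et al.\ (2022) and Bi and Shen (2023) developed a different way to generate samples. They transform the data to the uniform scale, add Laplace noise, and transform back so that the distribution is preserved.

Tang, Wang and Li (2025), henceforth TWL, applied this scheme to exceedances over a high threshold. They expand the perturbed tail quantile process (their Theorem 1), deduce an expansion of the perturbed Hill estimator (their Corollary 1), and conclude that the perturbed pivotal statistic is consistent (their Theorem 2). The difficulty is that the transformed exceedances are not uniform, because the tail model is both approximate and estimated. Given the data, the perturbed values are not identically distributed. TWL restrict the noise so as to control a second-order approximation error and an estimation error. Their proofs are in a separate supplement that we have not seen, so our comparisons refer to the argument outlined in their main text. We know of no other proof.

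In this paper, we avoid expanding either error. We feed the \emph{same} noise to an independent uniform sample, matched to the data by rank. The output is then exactly exponential on the logarithmic scale. On that scale the perturbation map is $b$-Lipschitz, so the two outputs are uniformly close.

The ingredients are known. The exactness for uniform inputs is the distribution invariance of Bi and Shen (2023). The Lipschitz bound comes from the density ratio behind the Laplace mechanism (Dwork et al., 2006). Matching by rank is the quantile coupling familiar from the bootstrap theory of Bickel and Freedman (1981). Couplings of the unperturbed exceedances with exponential variables are also common; see Zhou (2026) for a recent use. Our contribution is to combine these ideas in Lemma \ref{lem:coupling}.

Section 2 recalls the procedure and constructs the coupling. Section 3 states the results and compares their hypotheses with those of TWL. Section 4 discusses the size of the noise. All proofs are in the Appendix.

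\section{Perturbation and a Coupled Exponential Sample}

Let $\bY=(Y_1,\ldots,Y_n)$ be an i.i.d.\ sample from $F$, with order statistics $Y_{1,n}\le\cdots\le Y_{n,n}$, and let $U(t)=\inf\{y:F(y)\ge 1-1/t\}$. Throughout, $F$ lies in the maximum domain of attraction with index $\gamma>0$, that is, $U(tx)/U(t)\to x^\gamma$ as $t\to\infty$ for every $x>0$. We also assume $k\to\infty$ and $k/n\to0$. The Hill estimator and its pivotal statistic are
\[
\hg=\frac1k\sum_{j=1}^k\log\frac{Y_{n-j+1,n}}{Y_{n-k,n}},\qquad T=\frac{\sqrt k(\hg-\gamma)}{\hg}.
\]
We work on the event $\{Y_{n-k,n}>0,\ \hg>0\}$, on which the procedure is defined. Its probability tends to one.

TWL fit to the exceedances $Z_j=Y_{n-j+1,n}-Y_{n-k,n}$ the generalized Pareto distribution $\hat G$ with shape $\hg$ and scale $\hg Y_{n-k,n}$. The transformed exceedances are
\[
u_j=\hat G(Z_j)=1-\left(Y_{n-j+1,n}/Y_{n-k,n}\right)^{-1/\hg},\qquad 1\ge u_1\ge\cdots\ge u_k\ge0.
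\]
Let $e_1,\ldots,e_k$ be i.i.d.\ with density $f(x)=(b/2)e^{-b|x|}$, independent of the data, where $b=b(n)>0$. A small $b$ means large noise. Let $R$ be the distribution function of $V+e_1$, where $V$ is uniform on $(0,1)$ and independent of $e_1$. The perturbed sample $\bY^*$ is obtained by replacing each $Z_j$ with $Z_j^*=\hat G^{-1}(R(u_j+e_j))$. Its Hill estimator is $\hg^*$, and $T^*=\sqrt k(\hg^*-\hg)/\hg^*$.

The procedure is simpler on the logarithmic scale. Put
\[
g(x)=-\log\{1-R(x)\},\qquad E_j^*=g(u_j+e_j).
\]
Then $Y_{n-k,n}+Z_j^*=Y_{n-k,n}\exp(\hg E_j^*)$. Write $E^*_{1,k}\le\cdots\le E^*_{k,k}$ for the order statistics, $E^*_{0,k}=0$, and $\bar E^*$ for the mean of $E_1^*,\ldots,E_k^*$. We have the identities
\begin{equation}\label{eq:identity}
Y^*_{n-i,n}=Y_{n-k,n}\exp(\hg E^*_{k-i,k})\quad(0\le i\le k),\qquad \hg^*=\hg\bar E^*.
\end{equation}

Now let $\xi_1\ge\cdots\ge\xi_k$ be the ordered values of $k$ independent uniform variables, independent of the data and the noise. Using the same $e_j$, put
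\[
E_j=g(\xi_j+e_j),\qquad \Delta_n=\max_{1\le j\le k}|u_j-\xi_j|,
\]
and define $E_{j,k}$ and $\bar E$ as above.

\begin{lemma}\label{lem:coupling}
\textup{(a)} The vector $(E_{1,k},\ldots,E_{k,k})$ is independent of the data and is distributed as an ordered standard exponential sample.

\textup{(b)} $\max_j|E^*_{j,k}-E_{j,k}|\le b\Delta_n$.

\textup{(c)} $\Delta_n\pto0$.
\end{lemma}

The lemma simplifies the analysis in three ways. First, the model error and the estimation error enter only through $\Delta_n$, for which no rate is needed. Second, the bound holds for all order statistics at once, so the extreme ones need no separate treatment. Third, the comparison sample is independent of the data by construction, so no conditional limit theorem is needed.

\section{Theoretical Results}

We first recall some classical facts about the unperturbed sample. For a process indexed by $s\in(0,1]$, the notation $X_n(s)=s^{-a}o_p(1)$ means $\sup_{0<s\le1}s^a|X_n(s)|\pto0$, and similarly for $O_p(1)$. We write $[\cdot]$ for the integer part and $\Phi$ for the standard normal distribution function.

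\begin{condition}\label{cond}
There are $\rho\le0$ and a function $A$ of eventually constant sign, with $A(t)\to0$, such that for all $x>0$,
\[
\lim_{t\to\infty}\frac{U(tx)/U(t)-x^\gamma}{A(t)}=x^\gamma\,\frac{x^\rho-1}{\rho}.
\]
\end{condition}

This is the heavy-tailed form of the second-order condition. Put $h_\rho(s)=(s^{-\rho}-1)/\rho$. At $\rho=0$, such fractions are understood as limits.

\begin{proposition}\label{prop:classical}
\textup{(a)} $\hg\pto\gamma$, and $Y_{n-[ks],n}/U(n/k)\pto s^{-\gamma}$ for each fixed $s\in(0,1]$.

\textup{(b)} If Condition \ref{cond} holds and $\sqrt kA(n/k)\to\lambda\in\mathbb R$, then $\sqrt k(\hg-\gamma)\dto N(\lambda/(1-\rho),\gamma^2)$.

\textup{(c)} If Condition \ref{cond} holds and $\sqrt kA(n/k)=O(1)$, there are a function $A_0\sim A$ and Brownian motions $W_n$ such that, with $\lambda_n=\sqrt kA_0(n/k)$, for every $\epsilon>0$,
\begin{align}
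\sqrt k\left(\frac{s^\gamma Y_{n-[ks],n}}{U(n/k)}-1\right)&=\gamma s^{-1}W_n(s)+\lambda_nh_\rho(s)+s^{-1/2-\epsilon}o_p(1),\label{eq:orig-power}\\
\sqrt k\,\log\frac{s^\gamma Y_{n-[ks],n}}{U(n/k)}&=\gamma s^{-1}W_n(s)+\lambda_nh_\rho(s)+s^{-1/2-\epsilon}o_p(1).\label{eq:orig-log}
\end{align}
\end{proposition}

The consistency of $\hg$ is due to Mason (1982). The rest of (a) follows from the regular variation of $U$ and the law of large numbers for intermediate uniform order statistics. Parts (b) and (c) are Theorems 3.2.5 and 2.4.8 of de Haan and Ferreira (2006); see also Drees (1998). Only (a) is used to analyze the perturbation. Part (b) gives the limit of the unperturbed $T$, and part (c) supplies the objects $W_n$ and $A_0$ that appear in the statement of TWL.

\subsection{Tail Quantile Process and Consistency}

As usual, the probability space may be enlarged. When Brownian motions $W_n$ are attached to the data, the noise and all auxiliary variables are drawn independently of $(\bY,W_n)$.

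\begin{theorem}\label{thm:tqp}
Let $\sqrt k\,b=O(1)$.

\textup{(a)} There are Brownian motions $W_k^*$, independent of the data, such that, with $B_k^*(s)=s^{-1}W_k^*(s)-W_k^*(1)$, for every $\epsilon>0$,
\begin{equation}\label{eq:self}
\sqrt k\left(\frac1{\hg}\log\frac{Y^*_{n-[ks],n}}{Y_{n-k,n}}+\log s\right)=B_k^*(s)+s^{-1/2-\epsilon}o_p(1).
\end{equation}

\textup{(b)} Suppose that \eqref{eq:orig-power} and \eqref{eq:orig-log} hold, for every $\epsilon>0$, with some $\rho\le0$, real numbers $\lambda_n$ and Brownian motions $W_n$. Put $I_n=\int_0^1\{s^{-1}W_n(s)-W_n(1)\}\,ds$ and
\[
\Gamma_n(s)=B_k^*(s)+W_n(1)-\log(s)\left\{I_n+\frac{\lambda_n}{\gamma(1-\rho)}\right\}.
\]
Then $W_k^*$ is independent of $(\bY,W_n)$ and, for every $\epsilon>0$,
\begin{align}
\sqrt k\left(\frac{Y^*_{n-[ks],n}}{U(n/k)}-s^{-\gamma}\right)&=\gamma s^{-\gamma}\Gamma_n(s)+s^{-\gamma-1/2-\epsilon}o_p(1),\label{eq:ptb-power}\\
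\sqrt k\left(\frac{\log Y^*_{n-[ks],n}-\log U(n/k)}{\gamma}+\log s\right)&=\Gamma_n(s)+s^{-1/2-\epsilon}o_p(1).\label{eq:ptb-log}
\end{align}
\end{theorem}

\begin{remark}
Equations \eqref{eq:orig-power} and \eqref{eq:orig-log} are the conclusion of Proposition 1 of TWL, and \eqref{eq:ptb-power} and \eqref{eq:ptb-log} are the two expansions in their Theorem 1. Their version is restricted to $s\le k/(k+1)$, has an extra factor $(1-s)^{-1/2-\epsilon}$ in both remainders, and assumes $b<\min\{k^{-1}(k/n)^\rho,k^{-1/2}\}$. It is therefore implied by Theorem \ref{thm:tqp}.
\end{remark}

Integrating over $s$ gives their Corollary 1.

\begin{corollary}\label{cor:hill}
If $\sqrt k\,b=O(1)$, then $\sqrt k(\hg^*-\hg)=\gamma\int_0^1B_k^*(s)\,ds+o_p(1)$. Under the assumptions of Theorem \ref{thm:tqp}\textup{(b)}, also
\[
\sqrt k(\hg^*-\gamma)=\gamma\int_0^1B_k^*(s)\,ds+\gamma I_n+\frac{\lambda_n}{1-\rho}+o_p(1).
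\]
\end{corollary}

The consistency theorem is proved directly from Lemma \ref{lem:coupling}, without Theorem \ref{thm:tqp} or any Brownian motion.

\begin{theorem}\label{thm:consistency}
If $\sqrt k\,b=O(1)$, then $\sup_x|P(T^*\le x\mid\bY)-\Phi(x)|\pto0$. Consequently,
\begin{equation}\label{eq:consistency}
\sup_{x\in\mathbb R}\left|P(T^*\le x\mid\bY)-P(T\le x)\right|\pto0
\end{equation}
if and only if $T\dto N(0,1)$. In particular, \eqref{eq:consistency} holds under Condition \ref{cond} with $\sqrt kA(n/k)\to0$, and whenever \eqref{eq:orig-log} holds with $\lambda_n\to0$.
\end{theorem}

\subsection{The Second-order Condition}

TWL state the second-order condition in its location-invariant form. For $\rho<0$ it reads
\begin{equation}\label{eq:erv}
\lim_{t\to\infty}\frac1{A(t)}\left\{\frac{U(tx)-U(t)}{a(t)}-\frac{x^\gamma-1}{\gamma}\right\}=\frac{x^{\gamma+\rho}-1}{\gamma+\rho}
\end{equation}
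for some positive function $a$. They then quote \eqref{eq:orig-power} and \eqref{eq:orig-log} as known, and take $\sqrt kA(n/k)\to0$ to imply $\lambda_n\to0$. These steps are valid under Condition \ref{cond}. They can fail under \eqref{eq:erv}, because a shift of the data leaves \eqref{eq:erv} unchanged but alters the bias of the Hill estimator. The relation between the two conditions is studied by Fraga Alves et al.\ (2007).

For an example, take $U(t)=t+1-1/t$ and $k=[n^{2/3}]$. Then \eqref{eq:erv} holds with $\gamma=1$, $\rho=-2$, $a(t)=t$ and $A(t)=t^{-2}$, and $\sqrt kA(n/k)\to0$. So the printed hypotheses of TWL's Theorem 2 are met for all sufficiently small $b$. However, $U(tx)/U(t)-x\sim(1-x)/t$ for $x\ne1$, so Condition \ref{cond} holds with index $-1$ and auxiliary function $-1/t$. Proposition \ref{prop:classical}(b), with $\lambda=-1$, gives $T\dto N(-1/2,1)$. By Theorem \ref{thm:consistency}, the supremum in \eqref{eq:consistency} converges in probability to $2\Phi(1/4)-1>0$.

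Thus their Theorem 2 is false if \eqref{eq:erv} is taken literally. Our statements lose nothing under either reading. Theorem \ref{thm:tqp} holds whenever the expansions that define $W_n$ and $A_0$ hold. Theorem \ref{thm:consistency} gives \eqref{eq:consistency} in every case in which it is true, within a range of $b$ that contains theirs.

\section{The Perturbation Scale}

The proofs use $b$ only through
\begin{equation}\label{eq:key}
\sqrt k\,b\,\Delta_n\pto0,
\end{equation}
which follows from Lemma \ref{lem:coupling}(c) when $\sqrt k\,b=O(1)$. TWL recommend $b=c_1k^{-0.51}$ in practice. For that choice the trivial bound $\Delta_n\le1$ already gives \eqref{eq:key}. Replacing $E_j^*$ by $E_j$ in \eqref{eq:identity} yields exactly the parametric bootstrap from $\hat G$, which agrees with the similar behavior of the two methods in their simulations.

Under the second-order condition, much less noise suffices. The next result is not needed for the theorems above.

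\begin{proposition}\label{prop:scale}
If \eqref{eq:orig-log} holds with $\lambda_n=O(1)$, then $\Delta_n=O_p(k^{-1/2})$. In that case, Theorems \ref{thm:tqp} and \ref{thm:consistency} and Corollary \ref{cor:hill} remain true for every sequence $b\to0$.
\end{proposition}

\appendix
\section{Proofs}

\subsection{The coupling and consistency}

\begin{proof}[Proof of Lemma \ref{lem:coupling}]
(a) Write $\xi_j=V_{\pi(j)}$, where $V_1,\ldots,V_k$ are i.i.d.\ uniform and $\pi$ is the permutation that sorts them. Given the $V_i$, the variables $e_{\pi^{-1}(i)}$ are still i.i.d.\ with density $f$. Hence the sums $V_i+e_{\pi^{-1}(i)}$ are i.i.d.\ with the continuous distribution function $R$, and their images under $g$ are i.i.d.\ standard exponential. These images are $E_1,\ldots,E_k$ in another order. They do not involve the data.

(b) The Laplace density satisfies $f(x+h)\le e^{b|h|}f(x)$ for all $x$ and $h$. By integration, so does
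\[
1-R(x)=\int_0^1\!\!\int_0^\infty f(x-v+t)\,dt\,dv.
\]
Thus $g$ is $b$-Lipschitz, and $|E_j^*-E_j|\le b|u_j-\xi_j|\le b\Delta_n$. Sorting two vectors does not increase their distance in the maximum norm.

(c) For $0\le s<1$, let $q_n(s)$ be either
\[
1-u_{[ks]+1}=\left(Y_{n-[ks],n}/Y_{n-k,n}\right)^{-1/\hg}\qquad\text{or}\qquad 1-\xi_{[ks]+1}.
\]
In both cases $q_n(s)\pto s$ for fixed $s\in(0,1)$, by Proposition \ref{prop:classical}(a) and by the law of large numbers respectively. Since $q_n$ is nondecreasing with values in $[0,1]$, for every integer $M\ge2$,
\[
\sup_s|q_n(s)-s|\le 1/M+\max_{0<l<M}|q_n(l/M)-l/M|.
\]
So both functions converge uniformly to $s$ in probability, and $\Delta_n$ is their uniform distance.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:consistency}]
By Lemma \ref{lem:coupling}(a) and the central limit theorem, $N_k=\sqrt k(\bar E-1)$ is independent of $\bY$ and asymptotically standard normal. By \eqref{eq:identity}, $T^*=\sqrt k(\bar E^*-1)/\bar E^*$. By Lemma \ref{lem:coupling}(b) and \eqref{eq:key}, $\sqrt k(\bar E^*-\bar E)\pto0$. Hence $T^*-N_k\pto0$. For every $\delta>0$,
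\[
\sup_x|P(T^*\le x\mid\bY)-\Phi(x)|\le\sup_x|P(N_k\le x)-\Phi(x)|+\delta+P(|T^*-N_k|>\delta\mid\bY).
\]
The first term on the right tends to zero, and so does the expectation of the last. This proves the first assertion. The equivalence follows from the triangle inequality, since weak convergence to $\Phi$ is uniform.

Under Condition \ref{cond} with $\sqrt kA(n/k)\to0$, Proposition \ref{prop:classical}(b) gives $T\dto N(0,1)$. Finally, suppose that \eqref{eq:orig-log} holds. Integrate it over $(0,1)$ with $\epsilon<1/2$ and subtract its value at $s=1$. Since $\int_0^1h_\rho(s)\,ds=1/(1-\rho)$, this gives the usual expansion
\begin{equation}\label{eq:hill}
\sqrt k(\hg-\gamma)=\gamma I_n+\frac{\lambda_n}{1-\rho}+o_p(1).
\end{equation}
The variable $I_n$ is standard normal, so $T\dto N(0,1)$ if $\lambda_n\to0$.
\end{proof}

\subsection{The tail quantile process}

We need a standard approximation for exponential order statistics. For completeness we derive it from partial sums, by a method that goes back to Brillinger (1969). We use the theorem of Strassen (1967): the partial sums of i.i.d.\ variables with mean zero, variance one and finite fourth moment can be constructed together with a Brownian motion so that, at time $i$, the two differ by $O\{(i\log\log i)^{1/4}(\log i)^{1/2}\}$ almost surely.

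\begin{lemma}\label{lem:exp}
There is a Brownian motion $W_k^*$, which is a function of $(E_{1,k},\ldots,E_{k,k})$ and an auxiliary independent uniform variable, such that for every $\epsilon>0$,
\[
\sqrt k\,(E_{k-[ks],k}+\log s)=B_k^*(s)+s^{-1/2-\epsilon}o_p(1),\qquad \sup_{0<s\le1}s\exp(E_{k-[ks],k})=O_p(1).
\]
\end{lemma}

\begin{proof}
By Strassen's theorem, there are partial sums $S_i$ of standard exponential variables and a Brownian motion $W$ with $S_i=i-W(i)+O(i^{1/3})$ almost surely. The ratios $S_i/S_{k+1}$, $1\le i\le k$, form an ordered uniform sample. So we may first work on this space, with
\[
E_{k-i,k}=\log(S_{k+1}/S_{i+1})\quad(0\le i\le k),\qquad W_k^*(s)=W(ks)/\sqrt k.
\]
Put $r(t)=\log(S_{[t]+1}/t)+W(t)/t$ for $t>0$. Then
\[
\sqrt k\,(E_{k-[ks],k}+\log s)=B_k^*(s)+\sqrt k\,\{r(k)-r(ks)\}.
\]
Almost surely, as $t\to\infty$, we have $W([t]+1)-W(t)=O(t^{1/3})$ and $W(t)=O(t^{2/3})$. Hence $S_{[t]+1}/t=1-W(t)/t+O(t^{-2/3})$, and $r(t)=O(t^{-2/3})$. As $t\downarrow0$, the law of the iterated logarithm gives $r(t)=O(t^{-1/2-\delta})$ for every $\delta>0$. With $\delta=\min(\epsilon,1/6)$, it follows that $C=\sup_{t>0}t^{1/2+\delta}|r(t)|$ is finite almost surely. The remainder above is at most $2Ck^{-\delta}s^{-1/2-\delta}$ in absolute value, which proves the first claim. The second follows from the strong law, because
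\[
s\,S_{k+1}/S_{[ks]+1}\le(S_{k+1}/k)\sup_{i\ge1}(i/S_i).
\]

Both claims concern only the joint law of the order statistics and $W_k^*$. On the original space, use the auxiliary uniform variable to draw $W_k^*$ from its conditional law given the order statistics (Kallenberg, 2002, Theorem 6.10).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tqp}]
(a) By \eqref{eq:identity}, the left side of \eqref{eq:self} is $\sqrt k(E^*_{k-[ks],k}+\log s)$. By Lemma \ref{lem:coupling}(b) and \eqref{eq:key}, removing the star changes it by $o_p(1)$, uniformly in $s$. Now apply Lemma \ref{lem:exp}. The process $W_k^*$ is built from the noise and the auxiliary variables alone, which gives the independence asserted in both parts.

(b) By \eqref{eq:identity}, $L(s):=\log\{s^\gamma Y^*_{n-[ks],n}/U(n/k)\}$ equals $L_1(s)+L_2(s)$, where
\[
L_1(s)=\log\frac{Y_{n-k,n}}{U(n/k)}+\hg\,(E^*_{k-[ks],k}+\log s),\qquad L_2(s)=-(\hg-\gamma)\log s.
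\]
The law of the iterated logarithm gives $B_k^*(s)=s^{-1/2-\epsilon}O_p(1)$. So \eqref{eq:orig-log} at $s=1$, part (a) and $\hg\pto\gamma$ yield
\begin{equation}\label{eq:L1}
\sqrt kL_1(s)=\gamma\{W_n(1)+B_k^*(s)\}+s^{-1/2-\epsilon}o_p(1).
\end{equation}
Substituting \eqref{eq:hill} into $L_2$ and adding proves \eqref{eq:ptb-log}.

It remains to exponentiate. Let $\phi(x)=e^x-1-x$. The left side of \eqref{eq:ptb-power} is $s^{-\gamma}\sqrt k\{L+\phi(L)\}$, so it suffices to show that $\sqrt k\,\phi(L(s))=s^{-1/2-\epsilon}o_p(1)$. By convexity, $0\le\phi(L)\le\phi(2L_1)+\phi(2L_2)$. We bound the two terms using
\[
\phi(x)\le\min(|x|,x^2)\,e^{\max(x,0)}\le|x|^{p}e^{\max(x,0)},\qquad 1\le p\le2.
\]

For the first term, choose $\delta\in(0,1]$ with $(1/2+\delta)(1+\delta)\le1/2+\epsilon$. By \eqref{eq:L1}, $L_1(s)=k^{-1/2}s^{-1/2-\delta}O_p(1)$. By Lemma \ref{lem:coupling}(b) and the second claim of Lemma \ref{lem:exp}, $\sup_se^{L_1(s)}=O_p(1)$. Taking $p=1+\delta$ gives
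\[
\sqrt k\,\phi(2L_1(s))=k^{-\delta/2}s^{-1/2-\epsilon}O_p(1).
\]
For the second term, $p=2$ gives
\[
\sqrt k\,\phi(2L_2(s))\le4\sqrt k(\hg-\gamma)^2(\log s)^2s^{-2|\hg-\gamma|}.
\]
This is $s^{-1/2}o_p(1)$ provided that $\sqrt k(\hg-\gamma)^2\pto0$, which by \eqref{eq:hill} holds if $\lambda_n=o(k^{1/4})$.

That bound is immediate in the usual case $\lambda_n=O(1)$, and in general it is forced by the hypothesis. Indeed, let $x_n=\log\{2^{-\gamma}Y_{n-[k/2],n}/U(n/k)\}$, so that $x_n\pto0$. Subtracting \eqref{eq:orig-log} from \eqref{eq:orig-power} at $s=1/2$ gives $\sqrt k\,\phi(x_n)\pto0$, hence $x_n=o_p(k^{-1/4})$. Since $h_\rho(1/2)\neq0$, \eqref{eq:orig-log} then gives $\lambda_n=o(k^{1/4})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hill}]
Integrate \eqref{eq:self} over $(0,1)$ with $\epsilon<1/2$. The left side becomes $\sqrt k(\hg^*/\hg-1)$, and $\hg\pto\gamma$. For the second statement, add \eqref{eq:hill}.
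\end{proof}

\subsection{The perturbation scale}

\begin{proof}[Proof of Proposition \ref{prop:scale}]
By \eqref{eq:orig-log} with $\epsilon=1/4$ and by \eqref{eq:hill},
\[
1-u_{[ks]+1}=s\exp\{k^{-1/2}s^{-3/4}O_p(1)\},\qquad 0<s<1.
\]
For $s\ge k^{-1/2}$ the exponent is $O_p(k^{-1/8})$, so $1-u_{[ks]+1}-s=O_p(k^{-1/2})$ uniformly. Monotonicity extends this bound to $0\le s<k^{-1/2}$. The same bound holds for $1-\xi_{[ks]+1}-s$, because the Kolmogorov statistic of a uniform sample is $O_p(k^{-1/2})$. Thus $\Delta_n=O_p(k^{-1/2})$, and \eqref{eq:key} holds whenever $b\to0$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Bi, X. and Shen, X. (2023). Distribution-invariant differential privacy. \emph{Journal of Econometrics} 235, 444--453.
\item Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. \emph{Annals of Statistics} 9, 1196--1217.
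\item Brillinger, D. R. (1969). An asymptotic representation of the sample distribution function. \emph{Bulletin of the American Mathematical Society} 75, 545--547.
\item Cheng, S. and Peng, L. (2001). Confidence intervals for the tail index. \emph{Bernoulli} 7, 751--760.
\item de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.
\item de Haan, L. and Zhou, C. (2024). Bootstrapping extreme value estimators. \emph{Journal of the American Statistical Association} 119, 382--393.
\item Drees, H. (1998). On smooth statistical tail functionals. \emph{Scandinavian Journal of Statistics} 25, 187--210.
\item Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. In \emph{Theory of Cryptography}, 265--284. Springer.
\item Fraga Alves, M. I., Gomes, M. I., de Haan, L. and Neves, C. (2007). A note on second order conditions in extreme value theory: linking general and heavy tail conditions. \emph{REVSTAT} 5, 285--304.
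\item Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. \emph{Annals of Statistics} 3, 1163--1174.
\item Kallenberg, O. (2002). \emph{Foundations of Modern Probability}, 2nd ed. Springer.
\item Lu, J.-C. and Peng, L. (2002). Likelihood based confidence intervals for the tail index. \emph{Extremes} 5, 337--352.
\item Mason, D. M. (1982). Laws of large numbers for sums of extreme values. \emph{Annals of Probability} 10, 754--764.
\item Shen, X., Bi, X. and Shen, R. (2022). Data flush. \emph{Harvard Data Science Review} 4(2).
\item Strassen, V. (1967). Almost sure behavior of sums of independent random variables and martingales. In \emph{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability}, Vol.\ II, Part 1, 315--343.
\item Tang, Y., Wang, J. H. and Li, D. (2025). Perturbation-based inference for extreme value index. arXiv:2512.08258.
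\item Zhou, Z. (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.
\end{list}

\end{document}
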